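# Locally Optimal Latent Trees with No Correct Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure of a latent tree model is often learned by local search on a least squares or likelihood score, and then validated by testing one edge at a time. Both practices presume that, given enough data, a wrong tree reveals itself locally. For least squares this is the premise of the interior-branch test: when exact tree distances are fitted to a wrong topology, some interior edge should receive a nonpositive length. We disprove this premise by an example with 360 terminal nodes. We then show that local evidence can fail completely. For every reversible Markov model and every large $m$, there is a tree with $m$ terminal nodes whose population likelihood has at least $2^{cm}$ spurious optima. Each shares no interior edge with the true tree, yet is strictly better than every other topology that differs from it in at most $cm$ edges. Here $c>0$ is an absolute constant, so the radius has the largest possible order. The same holds for least squares with product weights, and ordinary least squares has spurious optima of every fixed radius.

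## 1 Introduction

Latent tree models explain the dependence among observed variables by a tree of hidden ones. They are used for clustering and density estimation in machine learning [7, 26], and they are the standard models of molecular evolution [16]. The learner sees samples at the terminal nodes and has to infer the topology.

Several combinatorial algorithms provably recover the topology [2, 11]. In practice it is common to optimize a score instead, either the squared error of the pairwise distances [6] or the likelihood [13]. The search is usually local. It applies nearest neighbor interchanges (NNI), subtree prune and regraft (SPR) moves of limited range [17, 21], or the contraction and refinement of a few edges [12].

The output is often validated locally as well. The approximate likelihood ratio test [1] compares each edge with its two NNI alternatives. The *interior-branch test* [18, 20] checks whether the least squares length of each interior edge is significantly positive. Its usual justification is that all expected interior lengths are positive for the true topology, while every wrong topology has one that is not; see [20] and [16, Chapter 9]. For four terminal nodes this is a short computation. To our knowledge, the general statement has been neither proved nor refuted.

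Much of the existing theory is encouraging. On the true topology, the population likelihood of a Gaussian model has no spurious interior stationary point [9], and that of a binary model with short edges is strongly concave near the truth [8]. Across topologies, SPR search of unlimited range is consistent for balanced minimum evolution [5], and for the likelihood when all edges are short [23]. On the negative side, the likelihood has local optima over topologies when the data come from a mixture of trees [15, 22], and parsimony has NNI local optima even for compatible characters [24]. These results do not determine what local optimality of least squares or likelihood implies when the model is correct and the data are unlimited.

**Contributions and outline.** We show that it does not imply the correctness of even one edge.

1. In Section 3 we construct a tree metric on 360 terminal nodes and a wrong topology whose ordinary least squares lengths are all positive. This refutes the premise of the interior-branch test.
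2. In Section 5 we construct exponentially many topologies that have no correct edge and minimize a weighted least squares score within a radius linear in the number of terminal nodes. For ordinary least squares we obtain every fixed radius. We also show that the interior-branch test can accept all edges of a tree although none is correct.
3. In Section 6 we transfer the linear-radius result to the likelihood of any reversible Markov model, in the population limit and for large finite samples.

The main tool is developed in Section 4. We build a wrong tree in which every interior edge has an *anchor*, a point of the true tree whose best nearby placement lies inside that edge. Adding many terminal nodes of small weight at the anchors prevents any short move from changing the original tree.

## 2 Problem setup

A *topology* on a set $\mathcal X$ of $m$ terminal nodes is an unrooted binary tree with leaf set $\mathcal X$. The $m-3$ edges that join two non-terminal nodes are *interior*, and the others are *terminal*. Deleting an edge partitions $\mathcal X$ into two sets, the *split* of that edge. Deleting a non-terminal node partitions $\mathcal X$ into three sets, the *branches* at that node.

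Let $\Delta(T,T')\le m-3$ be the number of splits of $T$ that are not splits of $T'$. An NNI changes one split. Moving a subtree across $r$ nodes, or contracting and refining $r$ edges, changes at most $r$.

The true tree $T^*$ is binary with positive edge lengths, and $d$ is its path distance. An interior edge of $T$ is *correct* if its split occurs in $T^*$. A *cherry* is a pair of terminal nodes with a common neighbor. An interior edge that separates the two nodes of a cherry of $T^*$ is never correct.

Let $1_e(x,y)$ indicate that the edge $e$ separates $x$ from $y$. Let $V(T)$ be the span of these arrays over the edges of $T$, and let $C(T)\subset V(T)$ be the cone in which the interior edges have nonnegative coefficients.

**Definition 1 (least squares).** Given weights $w_x>0$, set $\|u\|^2=\sum_{\{x,y\}}w_xw_y\,u(x,y)^2$. The score of $T$ is
$$Q(T)=\min_{u\in C(T)}\|d-u\|^2 .$$
The *fit* of $T$ is the orthogonal projection $\hat d=\sum_e\ell_e1_e$ of $d$ onto $V(T)$. We call $T$ *positive* if $\ell_e>0$ for every interior edge. Equal weights give ordinary least squares (OLS).

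**Definition 2 (trap).** A topology $T\neq T^*$ is an *$r$-trap* for a score if its score is strictly smaller than that of every $T'$ with $0<\Delta(T,T')\le r$.

The terminal lengths of $T^*$ affect neither $Q$ nor the interior fitted lengths. Taking them large makes all optimal terminal coefficients positive, so nothing is lost by leaving those coefficients unconstrained. In addition, $Q$ and $\ell_e$ are continuous in $d$. We may therefore describe $T^*$ with terminal edges of length zero and nodes of high degree. Inserting short edges at the end makes it binary with positive lengths and preserves any finite set of strict inequalities.

Fix a point $o$ of $T^*$. The *similarity* $s(x,y)\ge0$ of two points is the length of the common part of their paths to $o$, so that
$$d(x,y)=d(o,x)+d(o,y)-2s(x,y).\tag{1}$$
We write $w_A=\sum_{x\in A}w_x$. A set in place of a node denotes a weighted mean, as in $s(A,B)=\sum_{x\in A,y\in B}w_xw_ys(x,y)/(w_Aw_B)$.

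The following lemma is due to [19, 25] for OLS; see [10, 14] for product weights. Appendix A gives a proof that applies to any arrays $d,s$ related as in (1).

**Lemma 2.1.** (a) If $A,B$ are two branches at a node of $T$, then $\hat d(A,B)=d(A,B)$.

(b) Let $e$ be an interior edge, with outer branches $A,B$ at one end and $C,D$ at the other. Then
$$\ell_e=s(A,B)+s(C,D)-\lambda\big[s(A,C)+s(B,D)\big]-(1-\lambda)\big[s(A,D)+s(B,C)\big],\tag{2}$$
where $\lambda=(w_Aw_D+w_Bw_C)/\big((w_A+w_B)(w_C+w_D)\big)\in(0,1)$.

## 3 A wrong tree with positive fitted lengths

**Theorem 3.1.** There are a true tree $T^*$ with 360 terminal nodes and a topology $T\ne T^*$ that is positive for OLS.

The wrong tree pairs up nodes whose closest relatives lie far away, on opposite sides of the pair. We prescribe its fit first and then solve for the true lengths.

*Proof.* **Step 1: The two trees.** For $\alpha=1,\dots,20$, take two sets $S_\alpha,S'_\alpha$ of seven terminal nodes each, and two pairs $H_\alpha=\{a_\alpha,b_\alpha\}$ and $H'_\alpha=\{a'_\alpha,b'_\alpha\}$. Order these blocks as
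$$(B_1,\dots,B_{80})=(S_1,\dots,S_{20},\,H_1,\dots,H_{20},\,H'_{20},\dots,H'_1,\,S'_{20},\dots,S'_1).$$
Let $\bar T$ be the caterpillar whose terminal nodes are the blocks in this order. Replace each block by a rooted binary tree on its elements to obtain $T$.

In $T^*$, twenty edges of lengths $\tau_\alpha$ leave $o$. Three further edges leave the end of the $\alpha$-th one. They have lengths $f_\alpha,f_\alpha,g_\alpha$, and their ends carry $S_\alpha\cup\{a_\alpha\}$, $S'_\alpha\cup\{a'_\alpha\}$ and $\{b_\alpha,b'_\alpha\}$, respectively. The edge of $T$ above $H_\alpha$ separates the true cherry $\{b_\alpha,b'_\alpha\}$, so $T\ne T^*$.

**Step 2: The true lengths.** For $\varepsilon\ge0$, let $\beta_i=\varepsilon i/3$ for $i\le20$, let $\beta_i=1$ for $21\le i\le40$, and let $\beta_{81-i}=\beta_i$. Put $\hat s_{ij}=\beta_i+\beta_j-\varepsilon|i-j|$. We require, for every $i$,
$$\sum_{j<i}|B_j|\big(s(B_i,B_j)-\hat s_{ij}\big)=0,\qquad \sum_{j>i}|B_j|\big(s(B_i,B_j)-\hat s_{ij}\big)=0.\tag{3}$$
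By symmetry it suffices to consider $i\le 40$. For $i\le20$ the first equation always holds: the similarities vanish, and the mean of $\hat s_{ij}$ over $j<i$ is $\varepsilon(i/3+i/6-i/2)=0$.

Three equations remain for each $\alpha$, one from $S_\alpha$ and two from $H_\alpha$. At $\varepsilon=0$ they are
$$11\tau_\alpha+f_\alpha=80,\qquad 7\tau_\alpha+\tfrac72f_\alpha=136+4\alpha,\qquad 9\tau_\alpha+\tfrac12g_\alpha=300-4\alpha .$$
This system is nonsingular. Its solution has $\tau_\alpha=(288-8\alpha)/63\in(2,5)$ and $f_\alpha,g_\alpha>0$. Only the right-hand sides depend on $\varepsilon$. Fix $\varepsilon>0$ so small that the solution still satisfies $\tau_\alpha>2$ and $f_\alpha,g_\alpha>0$.

**Step 3: The fitted lengths.** Give block $B_i$ the weight $|B_i|$. Adding the two equations in (3) shows that $s-\hat s$ is orthogonal to each terminal split of $\bar T$. Multiplying their difference by $|B_i|$ and summing over $i\le k$ shows the same for each interior split. Thus, up to terminal lengths, the fit of the mean block distances on $\bar T$ is $2\varepsilon|i-j|$. Every interior edge of $\bar T$ has length $2\varepsilon$. By (2), so does the corresponding edge of $T$.

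Next, let $L$ and $R$ be the unions of the blocks before and after $H_\alpha$. By (2), the edge above $H_\alpha$ has length
$$\tau_\alpha+s(L,R)-s(H_\alpha,L)-s(H_\alpha,R).$$
Lemma 2.1(a), applied to $\bar T$, lets us replace $s$ by $\hat s$ here. The result is $\tau_\alpha-2>0$. The same holds for $H'_\alpha$.

The remaining interior edges lie inside or directly above the blocks $S_\alpha,S'_\alpha$. Each such block occupies a single point of $T^*$, so we may insert the same edges into $T^*$ with arbitrary lengths. Inserting $e$ with length $M$ adds $M1_e$ to $d$. This increases $\ell_e$ by $M$ and changes no other fitted length. Taking $M$ large completes the proof. ∎

**Remark 3.2.** As the distance estimates converge, the fitted lengths of $T$ approach positive limits and their standard errors vanish. The interior-branch test therefore accepts every edge of $T$, at any fixed level, with probability tending to one. Rescaling $T^*$ shows that this can happen with arbitrarily short edges. The fit is also a strict spurious local minimum of $\|d-u\|^2$ over the continuous space of trees [4], since all nearby tree metrics have topology $T$.

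## 4 Anchoring the edges of a wrong tree

A positive topology may still have a worse score than one of its neighbors. We will protect it by adding terminal nodes along its edges. In this section we give a condition under which such a node prefers to stay on its edge. We then construct a wrong tree for which the condition can be met on every interior edge.

### 4.1 Placement of an additional node

Fix a topology $T_0$ with fit $\hat d$, and let $z$ be any point of $T^*$. For a non-terminal node $v$ of $T_0$, let $\hat d(v,x)$ be the sum of the fitted lengths between $v$ and $x$. For the branches $A,B,C$ at $v$, in any order, define
$$\rho_A=\tfrac12\big(d(z,A)-\hat d(v,A)\big),\qquad E_C=\frac{w_Aw_B}{w_A+w_B}(\rho_A-\rho_B)^2 .$$
Let $\bar\rho$ be the weighted mean of $\rho_A,\rho_B,\rho_C$. Lemma 2.1(a) gives $\hat d(v,A)-\hat d(v,B)=d(A,C)-d(B,C)$, and hence
$$\rho_A-\rho_B=s(z,B)+s(A,C)-s(z,A)-s(B,C).\tag{4}$$

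**Definition 3 (anchor).** At $v$, the point $z$ *selects* the branch $C$ if $\rho_C<\bar\rho$ and each other branch $A$ satisfies $\rho_A>\bar\rho$ or $E_A>E_C$. It *anchors* an interior edge $e$ if, at both ends of $e$, it selects the branch entered through $e$.

Anchors are related to least squares placement, as used for example in [3]. Suppose that $T_0$ is positive. Regard each interior edge as a segment of length $\ell_e$, and each terminal edge as a half-line starting at its non-terminal end. If $\nu$ lies at distance $t$ from $v$ on the edge entering $A$, let $\hat d(\nu,x)=\hat d(v,x)-t$ for $x\in A$, and $\hat d(\nu,x)=\hat d(v,x)+t$ otherwise. The cost of placing $z$ at $\nu$ is
$$F_z(\nu)=\min_{b\in\mathbb R}\sum_xw_x\big(d(z,x)-\hat d(\nu,x)-b\big)^2 .$$

**Lemma 4.1.** If $z$ anchors an edge $e$ with split $U|U'$, then $\ell_e>0$. If also $T_0$ is positive, then $F_z$ has a unique minimizer on the union of $e$ and its four adjacent edges. This *position* of $z$ lies strictly inside $e$, and is an injective function of $s(z,U')-s(z,U)$.

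*Proof.* Let $v$ be the end of $e$ on the side of $U$. Extend the definition of $\rho$ to unions of branches, and let $t^*=\rho_U-\rho_{U'}$ at $v$. At the other end of $e$ this difference equals $t^*-\ell_e$. The two selection conditions thus give $0<t^*<\ell_e$. By (1), $t^*$ equals $s(z,U')-s(z,U)$ plus a constant independent of $z$.

Decompose the sum of squares within and between the branches at $v$. At distance $t$ along the edge entering any branch $A$,
$$F_z=F^0+4E_A+4\,\frac{w_Aw_{A^c}}{w_{\mathcal X}}\,(\rho_A-\rho_{A^c}+t)^2,\tag{5}$$
where $F^0$ depends on neither $A$ nor $t$. On $e$, the unique minimum is therefore at $t^*$, with value $F^0+4E_{U'}<F_z(v)$.

Now let $A$ be an outer branch at $v$. If $\rho_A>\bar\rho$, then $\rho_A>\rho_{A^c}$, and $F_z\ge F_z(v)$ along its edge. If $E_A>E_{U'}$, then $F_z\ge F^0+4E_A$ there. In both cases $F_z$ exceeds its minimum on $e$. The same argument applies at the other end. ∎

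**Lemma 4.2.** Let the branches $L,H,R$ at $v$ have weights $p,\mu,q$. Set
$$\xi=\rho_H-\rho_L,\qquad \zeta=\rho_H-\rho_R,\qquad \omega=\sqrt{\frac{p(q+\mu)}{q(p+\mu)}}.$$
If $0<\omega\xi<\zeta$, then $z$ selects $R$. If $0<\zeta<\omega\xi$, then $z$ selects $L$.

*Proof.* In the first case $\rho_H$ is the largest of the three values, so $\rho_H>\bar\rho$. Also $E_R/E_L=\omega^2\xi^2/\zeta^2<1$. Finally, $\rho_R<\bar\rho$ is equivalent to $\zeta>p\xi/(p+\mu)$, which holds because $\omega>p/(p+\mu)$. Exchanging $L$ and $R$ gives the second case. ∎

### 4.2 A tree with anchors on all edges

**Theorem 4.3.** There are a true tree, rational weights and a topology $T_0$ with the following properties.

1. Every interior edge of $T_0$ separates a true cherry.
2. $T_0$ is positive, and every interior edge has infinitely many anchors with distinct positions.
3. For some two interior edges, the same family of anchors can be used.

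The proof has three steps. Throughout, $K$ is a large even integer and the constants in $O(\cdot)$ are absolute.

**Step 1: The two trees.** Let $J=K^7$, $N=K^8$ and $\mu=1/N$. Take terminal nodes $x_0,x'_0$ of weight 1, and $a_i,b_i,a'_i,b'_i$ of weight $\mu/2$ for $1\le i\le N$. The topology $T_0$ consists of the path
$$x_0,\ v_1,\dots,v_N,\ v'_N,\dots,v'_1,\ x'_0,$$
with the cherry $H_i=\{a_i,b_i\}$ joined by an edge to $v_i$, and $H'_i=\{a'_i,b'_i\}$ joined to $v'_i$. The branches at $v_i$ are $L_i\ni x_0$, $H_i$ and $R_i\ni x'_0$. Their weights are
$$p_i=1+(i-1)\mu,\qquad \mu,\qquad q_i=3-i\mu .$$
The ratio $g_i=q_i/p_i$ lies in $(1,3)$ and decreases with $i$. With $G_i=0$ for $i\le0$, define
$$t_i=1+i\mu,\qquad G_i=g_iG_{i-J}+t_i,\qquad \tau_i=K^5G_i .$$

**Lemma 4.4.** For indices in $\{1,\dots,N\}$, we have $1\le G_i<G_{i+J}\le5G_i$, and $G_j\le3G_i$ whenever $j\le i$. Moreover, $G_N\ge(5/3)^{K/2-1}$.

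*Proof.* The first claim follows from $1<g_i<3$ and $1<t_i\le2$. It reduces the second to the case $i-J<j\le i$. Expand
$$G_j=\sum_{l\ge0:\ j-lJ\ge1}t_{j-lJ}\prod_{k=0}^{l-1}g_{j-kJ}.$$
We have $t_{j-lJ}\le t_{i-lJ}$ and $g_{j-kJ}\le g_{i-(k+1)J}$. Each term is thus at most $g_{i-lJ}/g_i\le3$ times the corresponding term of $G_i$. The last claim follows from $g_i\ge5/3$ for $i\le N/2$. ∎

In the true tree, two edges of length 3 join $o$ to $x_0$ and $x'_0$. In addition, $J$ paths called *stems* leave $o$, one for each residue class modulo $J$. Let $f_1,\dots,f_N$ be positive numbers to be chosen. For each $i$, attach the following to the stem of $i$, at distance $\tau_i$ from $o$:

- if $i\le J$, the nodes $a_i$ and $a'_i$;
- if $i>J$, two edges of length $4Nf_{i-J}$, ending in the cherries $\{b_{i-J},a_i\}$ and $\{b'_{i-J},a'_i\}$;
- if $i>N-J$, also an edge of length $4Nf_i$, ending in the cherry $\{b_i,b'_i\}$.

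Each stem ends at its last attachment point. Both trees are invariant under exchanging primed and unprimed nodes, and $s(a_i,b_i)=\tau_i$. The true sibling of $b_i$ lies in $R_i$. Hence the edge above $H_i$ and the edge from $v_i$ into $R_i$ both separate a true cherry. By symmetry this proves property 1.

**Step 2: The choice of lengths.** Put $f_i=0$ for $i\le0$, and write $\theta_i=s(L_i,R_i)$. Separating the contribution of the stems from that of the edges leading to cherries gives
$$q_is(H_i,R_i)=f_i+e_i^+,\qquad p_is(H_i,L_i)=f_{i-J}+e_i^-,\qquad p_iq_i\theta_i=\mu\!\!\sum_{i-J<j<i}\!\!f_j+e_i^0 .\tag{6}$$
The stem contributions $e_i^\pm,e_i^0$ are nonnegative and do not depend on the $f_j$. Each node of $H_i$ leaves its stem at distance at most $5\tau_i$ from $o$, and each stem carries total weight $2/J$. Therefore
$$e_i^\pm\le \frac{10\tau_i}{J}=\frac{10G_i}{K^2},\qquad e_i^0\le\mu\sum_{j<i}\frac{10G_j}{K^2}\le\frac{30G_i}{K^2}.$$

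Define $X_i=s(H_i,R_i)-\theta_i$ and $Y_i=s(H_i,L_i)-\theta_i$. Let $\omega_i=1+O(\mu)$ be the constant of Lemma 4.2 at $v_i$.

**Lemma 4.5.** For large $K$ there are positive $f_1,\dots,f_N$ such that, for all $i$,
$$\omega_iX_i=Y_i+t_i/q_i .\tag{7}$$
They satisfy $X_i\ge G_i/4$, and $s(H_i,L_i)$, $s(H_i,R_i)$ and $\theta_i$ are $O(G_i)$.

*Proof.* By (6), equation (7) determines $f_i$ from the earlier values. Suppose that $0<f_j\le2G_j$ for $1\le j<i$. Since $\mu J=1/K$, Lemma 4.4 gives $\theta_i=O(G_i/K)$. Multiplying (7) by $q_i$ yields
$$\omega_i\big(f_i+e_i^+-q_i\theta_i\big)=g_i\big(f_{i-J}+e_i^-\big)-q_i\theta_i+t_i .$$
The right side is $O(G_i)$, so $f_i=g_if_{i-J}+t_i+O(G_i/K^2)$. Thus, for an absolute constant $C$,
$$|f_i-G_i|\le g_i|f_{i-J}-G_{i-J}|+CG_i/K^2 .$$
Since $g_iG_{i-J}\le G_i$, induction gives $|f_i-G_i|\le C\lceil i/J\rceil G_i/K^2\le CG_i/K$. For $K\ge2C$ this preserves $0<f_i\le2G_i$. The remaining claims follow from (6) and $q_i<3$. ∎

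**Step 3: The anchors.** By (4), the quantities of Lemma 4.2 at $v_i$ are
$$\xi=X_i+s(z,L_i)-s(z,H_i),\qquad \zeta=Y_i+s(z,R_i)-s(z,H_i).\tag{8}$$
Up to symmetry there are three types of interior edge.

*(i) The edge $v_iv_{i+1}$, for $i<N$.* Let $z$ lie between $o$ and $x'_0$, at distance $t\in(t_i,t_{i+1})$ from $o$. At $v_j$, for $j\in\{i,i+1\}$, equations (7) and (8) give
$$\xi=X_j\ge\tfrac14,\qquad \zeta=\omega_j\xi+(t-t_j)/q_j .$$
Here $\zeta>0$, because $|t-t_j|<\mu$. By Lemma 4.2, $z$ selects $R_i$ at $v_i$ and $L_{i+1}$ at $v_{i+1}$, so it anchors the edge. The difference $s(z,R_i)-s(z,L_{i+1})=t/q_i$ is strictly increasing in $t$.

*(ii) The edge above $H_i$.* Let $z$ lie on the stem of $i$, at distance $h\in(\tau_i/3,\tau_i/2)$ from $o$. Then $s(z,a_i)=s(z,b_i)=h$, while $s(z,L_i)$ and $s(z,R_i)$ are at most $2h/J\le G_i$.

At $v_i$, both $\xi$ and $\zeta$ equal $-h+O(G_i)$. Hence $\rho_{H_i}$ is the smallest of the three values, and
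$$E_{H_i}=O(G_i^2),\qquad E_{L_i},E_{R_i}\ge\frac\mu2\Big(\frac h2\Big)^2\ge\frac{K^2G_i^2}{72}.$$
Thus $z$ selects $H_i$.

At the other end, the branches are $\{a_i\}$, $\{b_i\}$ and $W=L_i\cup R_i$. We have $s(a_i,W),s(b_i,W)\le2s(H_i,W)=O(G_i)$. By (4), both $\rho_{a_i}-\rho_W$ and $\rho_{b_i}-\rho_W$ equal $\tau_i-h+O(G_i)$. Hence $\rho_W$ is the smallest, and
$$E_W=O(\mu G_i^2),\qquad E_{a_i},E_{b_i}\ge\frac\mu4\Big(\frac{\tau_i}4\Big)^2 .$$
Thus $z$ selects $W$, and it anchors the edge. The difference $s(z,H_i)-s(z,W)$ is strictly increasing in $h$. By symmetry the same points anchor the edge above $H'_i$, which gives property 3.

*(iii) The central edge $v_Nv'_N$.* By Lemma 4.4, for large $K$ we have $\tau_J<3N$ and $G_N>60N$. Consecutive terms of $\tau_J,\tau_{2J},\dots,\tau_N$ have ratio at most 5. Some multiple $i$ of $J$, with $J<i<N$, therefore has $h:=\tau_i\in(3N,15N]$. Let $z$ be the point at distance $h$ from $o$ on this stem.

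We have $s(z,H_N)=h$ and $\sigma:=s(z,L_N)\le h/J$. The set $R_N$ is the mirror image of $L_N\cup H_N$, so $s(z,R_N)=\sigma+\mu(h-\sigma)/2$. Also $t_N=q_N=2$ and $\omega_N=\sqrt{1-\mu^2/4}$. At $v_N$, equations (7) and (8) give $\xi\ge G_N/4-h>0$ and
$$\zeta-\omega_N\xi=-1+(h-\sigma)\Big(\frac\mu2-(1-\omega_N)\Big)\ge-1+\frac32\Big(1-\frac1J\Big)\Big(1-\frac\mu2\Big)>0 .$$
Thus $z$ selects $R_N$. By symmetry it anchors the central edge.

The inequalities that define an anchor are strict. They persist when $z$ moves a short distance along the edge toward the cherry $\{b_{i-J},a_i\}$. This motion strictly increases $s(z,L_N\cup H_N)$ and leaves $s(z,R_N)$ unchanged.

In all three cases Lemma 4.1 now gives property 2. This completes the proof of Theorem 4.3. ∎

## 5 Spurious optima of least squares

**Theorem 5.1.** There are absolute constants $c>0$ and $m_0$ such that, for every $m\ge m_0$, some true tree with $m$ terminal nodes and some rational weights admit at least $2^{cm}$ topologies with the following properties. Each is positive, has no correct edge, and is a $cm$-trap for $Q$.

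The proof combines Theorem 4.3 with the following lemma.

**Lemma 5.2.** Let $T_0$ be positive. For each interior edge, choose a finite set of at least $r$ anchors with distinct positions. Add a terminal node of weight $\eta$ to the true tree at each anchor. Form $T$ by attaching these nodes to their edges of $T_0$, in the order of their positions. For all sufficiently small $\eta>0$, $T$ is positive and $Q(T)<Q(T')$ whenever $0<\Delta(T,T')\le r$.

*Proof.* Let $Q_0$ and $\hat d$ be the score and fit of $T_0$ on the original nodes. Let $\nu_z^*$ be the position of the new node $z$, and put $F^*=\sum_zF_z(\nu_z^*)$. Attaching each $z$ at $\nu_z^*$, with its optimal terminal length, shows that
$$Q(T)\le Q_0+\eta F^*+O(\eta^2).$$
Suppose that $\Delta(T,T')\le r$ and that $Q(T')\le Q(T)$ along a sequence $\eta\to0$. We allow $T'=T$. Since there are finitely many topologies, it suffices to show that $T'=T$ and that $T$ is positive along a subsequence.

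Each interior edge of $T_0$ is subdivided into at least $r+1$ edges of $T$, and at least one of their splits occurs in $T'$. Hence $T'$ restricts to $T_0$ on the original nodes. Let $z$ be a new node assigned to $e$, and let $e_z$ be the edge of $T_0$ to which $T'$ attaches it. For each interior edge $e'\ne e$, the surviving split of $e'$ forces $e_z$ either to equal $e'$ or to lie on the same side of $e'$ as $e$. No edge can therefore lie strictly between $e$ and $e_z$. Thus $e_z$ equals $e$ or is adjacent to it.

Let $u_\eta\in C(T')$ attain $Q(T')$, and let $u^0_\eta\in C(T_0)$ be its restriction to the original nodes. Dropping the pairs of new nodes and applying Pythagoras' theorem gives
$$\|u_\eta^0-\hat d\|^2+\eta\sum_z\sum_xw_x\big(d(z,x)-u_\eta(z,x)\big)^2\le\eta F^*+O(\eta^2),\tag{9}$$
where $x$ ranges over the original nodes. In particular $u^0_\eta\to\hat d$, and the values $u_\eta(z,x)$ are bounded.

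We can write $u_\eta(z,x)=u_\eta^0(\nu_z,x)+b_z$, where $\nu_z$ is the attachment point of $z$ on $e_z$. Taking the sum and difference for two nodes $x$ on opposite sides of $e_z$ shows that $b_z$ and $\nu_z$ are bounded. Pass to a subsequence along which they converge. By (9), the limiting points satisfy $\sum_zF_z(\nu_z)\le F^*$. Lemma 4.1 then forces $\nu_z\to\nu_z^*$ for every $z$.

For small $\eta$, the attachment points are thus distinct, lie strictly inside their assigned edges, and appear in the prescribed order. Hence $T'=T$, and all interior lengths of $u_\eta$ are positive. No constraint is active, so $u_\eta$ is the fit of $T$. ∎

*Proof of Theorem 5.1.* Fix an instance from Theorem 4.3, with $m_1$ terminal nodes. Set $m_0=4m_1$, $c=1/(2m_1)$ and $r=\lfloor m/m_1\rfloor-1$. Then $r\ge cm$ and $m_1+r(m_1-3)\le m$.

For the two edges in property 3, choose $2r$ common anchors. For the other interior edges choose at least $r$ each, so that the total number of terminal nodes is $m$. There are $\binom{2r}{r}\ge2^r$ ways to divide the common anchors equally, and they give different topologies for the same data. By Lemma 5.2, for one sufficiently small rational $\eta$ all of them are positive $r$-traps. Each of their interior edges subdivides an interior edge of $T_0$, and hence separates a true cherry. ∎

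The next theorem, proved in Appendix B, removes the weights.

**Theorem 5.3.** (a) For every $r$, some true tree admits an $r$-trap for OLS.

(b) Some true tree admits a topology that is positive for OLS and has no correct edge.

## 6 Spurious optima of the likelihood

Fix an irreducible, reversible rate matrix $\Lambda$ on a finite alphabet with at least two letters, and let $\pi$ be its stationary distribution. Given a topology $T$ and edge lengths $t\ge0$, draw the state of one node from $\pi$ and propagate it along each edge $e$ by the transition matrix $\exp(t_e\Lambda)$. Let $P_{T,t}$ be the distribution of the terminal states. This includes the Cavender–Farris–Neyman, Jukes–Cantor and HKY models.

If $P^*$ is the true distribution, maximizing the population likelihood over topologies is equivalent to minimizing
$$D(T)=\inf_{t\ge0}\mathrm{KL}(P^*\,\|\,P_{T,t}).$$

**Theorem 6.1.** Let $c,m_0$ be as in Theorem 5.1. For every such $\Lambda$ and every $m\ge m_0$, there is a binary tree with $m$ terminal nodes and positive edge lengths for which $D$ has at least $2^{cm}$ different $cm$-traps, none of which has a correct edge.

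### 6.1 Reduction to least squares

Rescale time so that the eigenvalues of $-\Lambda$ are $0=\gamma_0<1=\gamma_1\le\gamma_2\le\cdots$. Let $\kappa$ be the multiplicity of the eigenvalue 1, and let $\phi_0=1,\phi_1,\dots$ be corresponding orthonormal eigenfunctions in $L^2(\pi)$.

Take a true tree with distance $d$ and weights $w$. Multiply its edge lengths by $\varepsilon$, and add $\log\big(1/(\delta\sqrt{w_x})\big)$ to the terminal edge of each $x$. For small $\delta$ all lengths are positive. Let $P^*$ be the resulting distribution.

**Lemma 6.2.** For every topology $T$,
$$\lim_{\varepsilon\to0}\ \lim_{\delta\to0}\ \frac{D(T)}{\varepsilon^2\delta^4}=\frac\kappa2\,Q(T).$$

The proof uses the standard quadratic approximation of the divergence, together with the following expansion from Appendix C. We write $t(x,y)$ for path distances in $(T,t)$.

**Lemma 6.3.** Fix $C$. Uniformly over edge lengths with $e^{-t(x,y)}\le C\delta^2$ for all $x\ne y$, the density of $P_{T,t}$ with respect to $\pi^{\otimes m}$ at a configuration $(\sigma_x)$ is
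$$1+\sum_{\{x,y\}}e^{-t(x,y)}\sum_{k=1}^\kappa\phi_k(\sigma_x)\phi_k(\sigma_y)+o(\delta^2).$$

*Proof of Lemma 6.2.* Fix $\varepsilon$. Every $t\ge0$ determines an array $u\in C(T)$ by
$$e^{-t(x,y)}=\delta^2\sqrt{w_xw_y}\,e^{-\varepsilon u(x,y)}.$$
Conversely, each fixed $u\in C(T)$ arises in this way for all small $\delta$. The true distances satisfy the same identity with $d$ in place of $u$.

For two densities $f,g$ of the form $1+O(\delta^2)$, the divergence is $\frac12\mathbb E_{\pi^{\otimes m}}(f-g)^2+O(\delta^6)$. The products $\phi_k(\sigma_x)\phi_k(\sigma_y)$ in Lemma 6.3 are orthonormal. Under the hypothesis of that lemma we therefore have, uniformly,
$$\mathrm{KL}(P^*\,\|\,P_{T,t})=\frac\kappa2\,\delta^4\,\big\|e^{-\varepsilon d}-e^{-\varepsilon u}\big\|^2+o(\delta^4),\tag{10}$$
where the exponentials are entrywise. Applying (10) to a fixed $u$ shows that $D(T)=O(\delta^4)$.

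Now let $t$ attain $D(T)$ up to an error $\delta^5$. By Pinsker's inequality, $P_{T,t}$ is within $O(\delta^2)$ of $P^*$ in total variation. Since $e^{-t(x,y)}$ is the expectation of $\phi_1(\sigma_x)\phi_1(\sigma_y)$ under $P_{T,t}$, it is $O(\delta^2)$. Thus (10) applies to these near-minimizers as well, and
$$\lim_{\delta\to0}\frac{D(T)}{\varepsilon^2\delta^4}=\frac\kappa2\inf_{u\in C(T)}\Big\|\frac{e^{-\varepsilon d}-e^{-\varepsilon u}}{\varepsilon}\Big\|^2 .$$

The infimum stays bounded as $\varepsilon\to0$. Its near-minimizers therefore satisfy $e^{-\varepsilon u}=1+O(\varepsilon)$, so they are bounded too. On bounded sets of $u$, the squared norm converges uniformly to $\|d-u\|^2$. The lemma follows. ∎

*Proof of Theorem 6.1.* Apply Lemma 6.2 to the instance of Theorem 5.1. There are finitely many topologies. Choosing first $\varepsilon$ and then $\delta$ sufficiently small turns every strict inequality $Q(T)<Q(T')$ into $D(T)<D(T')$. ∎

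### 6.2 Finite samples

**Corollary 6.4.** Fix an instance of Theorem 6.1 and draw $n$ independent samples. There is $c'>0$ such that, for large $n$, the following holds with probability at least $1-e^{-c'n}$. The maximized log-likelihood of each trap $T$ exceeds that of every $T'$ with $0<\Delta(T,T')\le cm$ by at least $c'n$.

*Proof.* Every configuration has positive probability under $P^*$. For fixed $\beta\in(0,1)$, Hoeffding's inequality shows that all empirical frequencies are within a factor $1\pm\beta$ of these probabilities, except with exponentially small probability. Since $\log P_{T,t}\le0$, the average log-likelihood is then within the same factor of its expectation, simultaneously for all $T$ and $t$. Taking $\beta$ small preserves the finitely many gaps in Theorem 6.1. ∎

With this probability, hill climbing by moves that change at most $cm$ splits never leaves $T$, even if all edge lengths are globally reoptimized after each move. The likelihood ratio statistic of each interior edge against its NNI alternatives also grows linearly in $n$, although every such edge is wrong.

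### 6.3 Comparison with earlier results

The likelihood optima in [15, 22] arise on five terminal nodes, from data that no single tree generates. The optima in [24] concern parsimony and single NNI moves. In Theorem 6.1 the model is correctly specified, the optima are strict, and their radius is linear in $m$. The order of the radius cannot be improved, because $T^*$ is always within distance $m-3$.

The consistency results of [5, 23] allow a subtree to be regrafted anywhere. One such move can change almost all splits, and our theorems do not exclude an escape of this kind. They do show that any limit $o(m)$ on the regrafting distance leaves traps for the likelihood.

These are worst-case statements, and they do not say how often a particular initialization reaches a trap. Unlike the example of Section 3, the construction of Section 4 is extremely large, so $c$ is extremely small. The likelihood examples also have long terminal edges. We do not know whether traps of linear radius exist when all edges are short, or what the smallest counterexample in Theorem 3.1 is.

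## Appendix A: Proof of Lemma 2.1

For disjoint sets $A,B$, let $R_{AB}=w_Aw_B(d-\hat d)(A,B)$. The normal equations state that this quantity vanishes across every split of $T$. At a node with branches $A,B,C$ they read
$$R_{AB}+R_{AC}=R_{AB}+R_{BC}=R_{AC}+R_{BC}=0,$$
which proves (a).

In the setting of (b), part (a) gives $R_{AB}=R_{CD}=0$ and $R_{AC}=R_{BD}=-R_{AD}=-R_{BC}$. Consider the linear functional
$$\Phi(u)=\lambda\big[u(A,C)+u(B,D)\big]+(1-\lambda)\big[u(A,D)+u(B,C)\big]-u(A,B)-u(C,D).$$
We have $\lambda(w_Aw_C+w_Bw_D)=(1-\lambda)(w_Aw_D+w_Bw_C)$, and hence $\Phi(d-\hat d)=0$. Adding lengths along paths gives $\Phi(\hat d)=2\ell_e$. Finally, $\Phi(d)=-2\Phi(s)$ by (1). Together these identities give (2). ∎

## Appendix B: Proof of Theorem 5.3

**(a)** Take a weighted $r$-trap from Theorem 5.1, and scale the weights to integers. In both the trap and the true tree, replace each terminal node $x$ by the same rooted binary tree with $w_x$ terminal nodes of unit weight. Let $\Sigma$ be the set of interior splits inside or directly above these blocks. Up to terminal lengths, take the new distance to be
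$$\tilde d+M\sum_{e\in\Sigma}1_e,$$
where $\tilde d$ equals $d$ between blocks and vanishes within them.

If a topology lacks a split of $\Sigma$, then $\sum_{e\in\Sigma}1_e$ lies outside its closed cone, because a tree metric determines its interior splits. Its score therefore tends to infinity with $M$.

If a topology contains $\Sigma$, contracting the blocks gives a topology $T'$ on the original nodes. Averaging over blocks and applying Jensen's inequality shows that its OLS score is at least the weighted score $Q(T')$. Conversely, lift a weighted minimizer to the blocks and add $M\sum_{e\in\Sigma}1_e$. For large $M$ this array is feasible and has error exactly $Q(T')$. Contraction preserves $\Delta$ between topologies that contain $\Sigma$. Thus the enlarged trap is an $r$-trap for large $M$.

**(b)** Start from the construction in Section 4.2. Replace $x_0$ by $N$ pairs $Z_j=\{\tilde a_j,\tilde b_j\}$, and $x'_0$ by $N$ pairs $Z'_j=\{\tilde a'_j,\tilde b'_j\}$. Give the new nodes weight $\mu/2$, so that all weights are equal. In $T_0$, replace $x_0$ by the rooted tree whose clusters are the pairs $Z_j$ and the sets $Z_1\cup\dots\cup Z_j$. Do the same for $x'_0$.

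In the true tree, add for each $j$ an edge of length $\varepsilon j$ at $o$. At its end, attach the cherries $\{\tilde a_j,\tilde a'_j\}$ and $\{\tilde b_j,\tilde b'_j\}$ by edges of length $\varepsilon j$. Every interior edge of the new topology separates a true cherry. It remains to check positivity, using (2).

At $\varepsilon=0$, the old interior edges keep their positive lengths. The edge above $Z_1\cup\dots\cup Z_N$ has length $s(H_1,R_1)>0$. These inequalities persist for small $\varepsilon>0$.

For $2\le j<N$, the edge above $Z_1\cup\dots\cup Z_j$ has $A=Z_1\cup\dots\cup Z_{j-1}$, $B=Z_j$ and $C=Z_{j+1}$. The similarities among $A,B,C$ vanish, and $s(Z_k,D)=3\varepsilon k/|D|$ for $k\le j+1$. Its length is therefore
$$s(C,D)-\lambda s(B,D)-(1-\lambda)s(A,D)>0 .$$

For the edge above $Z_j$, let $D$ be the outer branch containing $Z'_j$. Then $|D|>3$, and the length is at least $\varepsilon j-3\varepsilon j/|D|>0$. The primed edges follow by symmetry. ∎

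## Appendix C: Proof of Lemma 6.3

With respect to the product of $\pi$ over all nodes, the joint density of the states is
$$\prod_{e=vv'}\ \sum_ke^{-\gamma_kt_e}\phi_k(\sigma_v)\phi_k(\sigma_{v'}).$$
Expand the product, so that each term assigns a label $k$ to every edge, and integrate out the non-terminal states. A term vanishes if some non-terminal node meets exactly one nonzero label. In every other term, the edges with nonzero labels form a forest whose leaves are terminal nodes. The empty forest contributes 1.

If the forest has two leaves $x,y$, it is the path between them, and orthonormality forces its labels to agree. Its contribution is $e^{-\gamma_kt(x,y)}\phi_k(\sigma_x)\phi_k(\sigma_y)$. For $k>\kappa$ this is $o(\delta^2)$.

Finally, suppose that the forest has at least three leaves. A tour around a component with $j$ leaves traverses each of its edges twice, and consists of $j$ paths between distinct terminal nodes. The total length of the forest is thus at least $\frac32\min_{x\ne y}t(x,y)$. Since $\gamma_k\ge1$ for $k\ne0$, the term is $O(\delta^3)$. The number of terms does not depend on $t$ or $\delta$, which completes the proof. ∎
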